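\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F_{\mu,L}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hp}[2]{\langle #1,#2\rangle_{\C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\title{Heavy-Ball Worst Cases at High Momentum Need\\
Unboundedly Many Frequencies and Dimensions}
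\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasechnyuk-Vilensky and Tak\'a\v c proved that two frequencies and five
dimensions attain the worst-case rate of the heavy-ball method under Polyak's
tuning. They asked whether two frequencies also suffice throughout their
lag-one convergence region. We show that no fixed number of frequencies or
dimensions suffices, at any condition number $L/\mu>1$. Let the momentum be
$1-\delta$ and the step size $\eta\delta$, where $\eta$ is fixed,
$\eta(L-\mu)<8$ and $\delta$ is small. These tunings lie in the lag-one region,
and their worst-case rate is $1-R_*\delta+o(\delta)$ for an explicit $R_*$.
Attaining the rate exactly requires $\Omega(\log(1/\delta))$ dimensions and as
many frequencies. For approximate attainment we prove matching bounds. The
least dimension that comes within $\eps\delta$ of the rate is
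$\Theta(\log(1/\eps))$, uniformly for small $\eps\ge C\delta^{1/12}$.
Frequencies are more expensive: as $\delta\to0$, every fixed leading constant
strictly between $R_*$ and that of one frequency takes
$(1+o(1))\log_2\log(1/\delta)$ frequencies to reach. Thus at high momentum,
trajectories in a fixed dimension decay more slowly than every mixture of a
bounded number of spirals.
\end{abstract}

\section{Introduction}

The worst-case rate of the heavy-ball method~\cite{Polyak} on smooth strongly
convex functions is realized by orthogonal sums of planar spirals. When few
spirals are needed, the rate can be found from a small algebraic system and
witnessed by a low-dimensional function. We determine how this economy breaks
down when the momentum is close to one.

\paragraph{Problem setting}
For $0<\mu<L$, write $\Delta=L-\mu$ and let $\cF(\R^d)$ be the set of
$\mu$-strongly convex functions on $\R^d$ whose gradient is $L$-Lipschitz. We
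normalize the minimizer and the minimum value to zero. A trajectory is a
solution of
\begin{equation}\label{eq:hb}
 x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})\qquad(k\ge0),
\end{equation}
and it starts from rest if $x_{-1}=x_0$. Following~\cite{PT}, let $W_N^{(d)}$
be the supremum of $\norm{x_N}/\norm{x_0}$ over $f\in\cF(\R^d)$ and nonzero
starts from rest, and put
\[
 \rho_d=\limsup_{N\to\infty}\bigl(W_N^{(d)}\bigr)^{1/N},\qquad
 \rho=\limsup_{N\to\infty}\Bigl(\sup_dW_N^{(d)}\Bigr)^{1/N}.
\]
We let $\beta\to1$ at a fixed effective step $\eta=\alpha/(1-\beta)$.
Replacing $f$ by $\eta f$ makes $\eta=1$. Our standing assumption is therefore
\begin{equation}\label{eq:regime}
 \alpha=\delta,\qquad\beta=1-\delta,\qquad 0<\mu<L<\mu+8,
\end{equation}
which allows every condition number $\kappa=L/\mu>1$. Rates are measured by the
exponents
\[
 r_d=-\delta^{-1}\log\rho_d,\qquad r_\infty=-\delta^{-1}\log\rho .
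\]
A smaller exponent means slower convergence, and
$r_1\ge r_2\ge\dots\ge r_\infty$. Positive constants $c,C$, and those in
$O(\cdot)$, may change from line to line. Unless stated otherwise they depend
only on $(\mu,L)$, locally uniformly, and never on $d$ or $\delta$.

\paragraph{Previous results and the two-frequency question}
Goujaud, Taylor and Dieuleveut~\cite{GTD} ruled out acceleration by means of
planar cycles. Pasechnyuk-Vilensky and Tak\'a\v c~\cite{PT} described the exact
rate through mixtures of spirals with a common modulus, called spectra. For
Polyak's tuning they showed that two frequencies suffice and that
$\rho_5=\rho$ for every $\kappa$~\cite[Theorems~2.1 and~2.8]{PT}. For general
tunings they identified a region $\Omega_1$ where the lag-one inequality, the
off-by-one constraint of~\cite{LRP}, proves convergence. On a subregion $\cQ$ a
quadratic is the worst case. Their closing question is whether two frequencies
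always attain the rate on $\Omega_1\setminus\cQ$. More broadly, they ask how
many are needed~\cite[Section~4]{PT}.

The lower bounds known to us concern small counts. Outside $\Omega_1$, some
cycles need more than one harmonic~\cite{FHDA}, and one threshold example
in~\cite{PT} needs three. Pokutta and Stellato~\cite[Proposition~G.1]{PS} showed
that Nesterov's method needs two frequencies at $\kappa=100$. One spiral is also
insufficient for the heavy-ball flow~\cite[Proposition~3.3]{PT2}. In the other
direction, finitely many frequencies attain the rate at each fixed convergent
tuning~\cite[Theorem~4.7(e)]{PT2}. In the accelerated scaling, a number of
frequencies independent of $\kappa$ gives the leading constant of the flow to
any fixed accuracy~\cite[Theorem~2.6(a)]{PT2}. Hernanz~\cite{Hernanz} needed
only one spiral to identify the best rate $1-(8+o(1))/\kappa$ over all tunings.

\paragraph{Main results}
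All our results assume \eqref{eq:regime} and small $\delta$. These tunings
belong to $\Omega_1\setminus\cQ$, and the constant $8$ is the largest with this
property. Theorem~\ref{thm:dimension} shows that $r_\infty$ tends to an explicit
constant $R_*$. Up to errors polynomial in $\delta$, it places the gap
$r_d-r_\infty$ between two decaying exponentials in $d$. The lower bound on this
gap covers every function and every trajectory in $\R^d$. It follows that exact
attainment needs at least $c\log(1/\delta)$ dimensions and frequencies
(Corollaries~\ref{cor:dimension} and~\ref{cor:exact}), so the two-frequency
question has a negative answer.

Theorem~\ref{thm:threshold} locates a sharp transition in the number of
frequencies. With slightly fewer than $\log_2\log(1/\delta)$ of them, the
limiting exponent is that of a single spiral. With slightly more, it is $R_*$.

\paragraph{Methods and relation to metric and lattice geometry}
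The bound $r_\infty\ge R_*-o(1)$ uses the same two inequalities as the lag-one
bound of~\cite[Theorem~3.4]{PT}. We keep the remainder in this estimate and
find that a nearly extremal trajectory cannot return to a direction it has
visited until it has shrunk by a large factor. A perturbed form of Rankin's
bound on obtuse sets~\cite{Rankin} then gives the dimension obstruction.
Conversely, we show that modulating a spiral by a sufficiently non-returning
curve gives a nearly extremal trajectory. Such curves fit in bounded dimension
by the scale-recycling idea of Assouad's snowflake embedding~\cite{Assouad}.

Spreading frequencies to prevent simultaneous returns already appears
in~\cite[Section~3.2]{PT2}. Here returns must be prevented on a growing range of
time scales, which forces a ball to be free of lattice points. We bound the
rank of the lattice by iterating a transference theorem~\cite{Ban}. The
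resulting doubly exponential estimate resembles the volume bounds for lattice
polytopes in~\cite{LZ}. The start from rest uses the extra coordinate
of~\cite[Lemma~A.8]{PT}.

\section{The rate in fixed dimension}

We first state the two-sided estimate for $r_d$. Its lower half follows from an
energy inequality and a packing bound. Its upper half follows from an explicit
family of modulated spirals.

\subsection{The limiting exponent and its dimension cost}

Put $G(\ell)=(\ell-\mu)(L-\ell)/\Delta$ and
\begin{equation}\label{eq:R}
 R_*=\min_{\mu\le\ell\le L}\frac{\ell\,(2-G(\ell))}{2\,(2\ell+G(\ell))},
 \qquad R_1=\frac12-\frac{\Delta}{16}.
\end{equation}
On $[\mu,L]$ we have $0\le G\le\Delta/4<2$. The quotient in \eqref{eq:R} is thus
positive. It equals $1/2$ at the endpoints and is below $R_1$ at the midpoint.
Hence $0<R_*<R_1<1/2$, and the minimum is attained at an interior point
$\ell_*$. This point is a double root of the cubic
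\begin{equation}\label{eq:cubic}
 (1-2R_*)\ell-G(\ell)\Bigl(\frac\ell2+R_*\Bigr)
 =\frac{(\ell-\ell_*)^2(\ell+\ell_0)}{2\Delta},
 \qquad \ell_0=\frac{2R_*\mu L}{\ell_*^2}>0.
\end{equation}
The factorization follows by comparing leading and constant coefficients. In
particular, $\ell_*$ is unique and continuous in $(\mu,L)$. Write
$G_*=G(\ell_*)>0$.

\begin{theorem}[Rate in dimension $d$]\label{thm:dimension}
Assume \eqref{eq:regime}. There are $c,C,\delta_0>0$, locally uniform in
$(\mu,L)$, such that for all $0<\delta\le\delta_0$ and $d\ge1$,
\begin{gather}
 R_*+e^{-Cd}-C\delta^{1/2}\ \le\ r_d\ \le\ R_*+Ce^{-cd}+C\delta^{1/12},
 \label{eq:rd}\\
 R_*-C\delta^{1/2}\ \le\ r_\infty\ \le\ R_*+C\delta^{1/12}.\label{eq:rinf}
\end{gather}
\end{theorem}
Subsection~\ref{sec:obstruction} proves the lower bounds, and
Subsection~\ref{sec:modulated} the upper bounds.

\begin{corollary}[Dimension of worst cases]\label{cor:dimension}
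Assume \eqref{eq:regime}. With suitable $c,C>0$, the following hold for all
small $\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $C\delta^{1/12}\le\eps\le c$, the least $d$ with $r_d\le r_\infty+\eps$
lies between $c\log(1/\eps)$ and $C\log(1/\eps)$.
\item If $\rho_d=\rho$, then $d\ge c\log(1/\delta)$.
\item The tuning belongs to $\Omega_1\setminus\cQ$.
\end{enumerate}
Consequently, for every $\kappa>1$ and every $d$, the inequality $\rho_d<\rho$
holds on a nonempty open set of tunings in $\Omega_1\setminus\cQ$.
\end{corollary}

\begin{proof}
Subtracting \eqref{eq:rinf} from \eqref{eq:rd} gives
\[
 e^{-Cd}-2C\delta^{1/12}\le r_d-r_\infty\le Ce^{-cd}+2C\delta^{1/12},
\]
which implies (a) and (b). By~\cite[Lemma~D.3]{PT}, a quadratically stable
tuning lies in $\Omega_1$ exactly when a certain quadratic $\mathcal L$ is
positive on $[-1,1]$. Under \eqref{eq:regime} that polynomial satisfies
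\[
 \delta^{-2}\mathcal L(1-\delta\ell/2)
 =\beta\ell^2-(L+\beta\mu-\delta)\ell+\mu L+2\Delta .
\]
The discriminant tends to $\Delta(\Delta-8)<0$, so the tuning is in $\Omega_1$.
All quadratics in the class are underdamped and have rate $\sqrt\beta$, whereas
$\cQ$ requires a larger quadratic rate~\cite[Theorem~3.4(b)]{PT}. This proves
(c). Local uniformity of the constants gives the last assertion.
\end{proof}

For $\Delta>8$ the last display is negative at $\ell=(\mu+L)/2$ when $\delta$ is
small. Apart from the endpoint $\Delta=8$, condition \eqref{eq:regime} thus
covers every effective step that remains in $\Omega_1$ as $\beta\to1$.

As an example, take $\kappa=10$ and $\alpha=(1-\beta)/(L+\mu)$, so that
$(\mu,L)=(1/11,10/11)$ after normalization. The identity
$(y-1)(y-10)(y+8)+54y=(y-4)^2(y+5)$, with $y=11\ell$, gives $\ell_*=R_*=4/11$.
The limiting exponent is $1/2$ on quadratics and $4/11\approx0.364$ on the full
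class. Section~\ref{sec:frequencies} shows that it is $79/176\approx0.449$ for
every fixed number of frequencies.

\subsection{Interpolation and an energy with remainder}

Define the quadratic form $\cG(x,g)=\ip{g-\mu x}{Lx-g}/\Delta$. It satisfies
$\cG(x,g)\le\Delta\norm x^2/4$ and
\begin{equation}\label{eq:Gexp}
 \cG(x,\ell x+p)=G(\ell)\norm x^2+G'(\ell)\ip xp-\norm p^2/\Delta .
\end{equation}
For data $(x_i,g_i,f_i)$ we record the values through
$h_i=2f_i-\ip{g_i}{x_i}$, which vanishes on quadratics. Put
\[
 T_{ij}=2(f_i-f_j)-\ip{g_i+g_j}{x_i-x_j}
       =h_i-h_j+\ip{g_i}{x_j}-\ip{g_j}{x_i}.
\]
The next criterion is due to Taylor, Hendrickx and Glineur~\cite{THG} for finite
sets and follows from~\cite{AM} for arbitrary ones; see~\cite[Theorem~A.2]{PT}.

\begin{theorem}[Interpolation]\label{thm:interp}
A function $f\in\cF(\R^d)$ with $f(0)=0$, $\nabla f(0)=0$, $f(x_i)=f_i$ and
$\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,
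\begin{equation}\label{eq:interp}
 |h_i|\le\cG(x_i,g_i),\qquad |T_{ij}|\le\cG(x_i-x_j,g_i-g_j).
\end{equation}
\end{theorem}

Along a trajectory write $g_k=\nabla f(x_k)$, $\cG_k=\cG(x_k,g_k)$ and
\[
 \sigma=\sqrt\delta,\qquad v_k=(x_k-x_{k-1})/\sigma,\qquad
 \cN_k=\norm{x_k}^2+\norm{v_k}^2.
\]
A \emph{block} is a set of $\lceil1/\delta\rceil$ consecutive indices.

\begin{lemma}[Energy with remainder]\label{lem:energy}
Assume \eqref{eq:regime} and let $\delta$ be small. For every trajectory with
$\cN_0>0$, in any dimension, there are $V_k>0$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $c\,\cN_k\le V_k\le C\cN_k$ and $|V_{k+1}-V_k|\le C\delta V_k$;
\item with $D_k=(\norm{g_k-\ell_*x_k}^2+\cG_k-h_k)/V_k\ge0$,
\[
 V_{k+1}\le V_k\exp\{-\delta\,(2R_*-C\sigma+cD_k)\};
\]
\item the average of $\norm{x_k}^2/V_k$ over any block is at least $2c_1$,
where $c_1>0$ depends only on $(\mu,L)$.
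\end{enumerate}
\end{lemma}
See Appendix~\ref{app:energy} for the proof.

\subsection{The dimension obstruction}\label{sec:obstruction}

\begin{lemma}[Nearly obtuse sets]\label{lem:packing}
Let $y_1,\dots,y_M$ be unit vectors in $\R^d$ with $\ip{y_i}{y_j}\le B_{ij}$ for
$i\ne j$. Suppose that $B$ is symmetric and entrywise nonnegative, with zero
diagonal and row sums at most $1/2$. Then $M\le3d$.
\end{lemma}

\begin{proof}
The Gram matrix is $I+B-U$, where $U$ is symmetric and entrywise nonnegative.
It is positive semidefinite, so $U\preceq I+B\preceq\frac32I$. The inequality
$|\xi^\top U\xi|\le|\xi|^\top U|\xi|$, with entrywise absolute values, gives
$U\succeq-\frac32I$. The Gram matrix therefore has norm at most $3$, rank at
most $d$ and trace $M$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dimension}]
Dropping $D_k$ in Lemma~\ref{lem:energy}(b) gives the lower bound in
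\eqref{eq:rinf}. It also gives $V_{k+1}\le e^{-R_*\delta}V_k$ for small $\delta$.

Now let the trajectory lie in $\R^d$ and put $M=3d+1$. An integer $K\ge2$ and a
tolerance $\gamma\in(0,1)$ will be chosen below. Call a block \emph{quiet} if
the average of $D_k$ over it is at most $c_1\gamma$. On a quiet block,
$\norm{x_k}^2/V_k-D_k/\gamma$ has average at least $c_1$. Some index of the
block therefore satisfies
\begin{equation}\label{eq:good}
 \norm{x_k}^2\ge c_1V_k,\qquad
 \norm{g_k-\ell_*x_k}^2+(\cG_k-h_k)\le\gamma\norm{x_k}^2 .
\end{equation}
Let $k<l$ be two such indices. Polarizing \eqref{eq:Gexp} gives
\[
 \cG(x_k-x_l,g_k-g_l)=\cG_k+\cG_l-2G_*\ip{x_k}{x_l}
 +O(\sqrt\gamma\,\norm{x_k}\norm{x_l}).
\]
Also $T_{kl}=h_k-h_l+O(\sqrt\gamma\,\norm{x_k}\norm{x_l})$. By
\eqref{eq:interp},
\[
 2G_*\ip{x_k}{x_l}\le(\cG_k-h_k)+(\cG_l+h_l)
 +C\sqrt\gamma\,\norm{x_k}\norm{x_l}.
\]
Since $\cG_l+h_l\le C\norm{x_l}^2$, we obtain the non-return estimate
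\begin{equation}\label{eq:nonreturn}
 \frac{\ip{x_k}{x_l}}{\norm{x_k}\norm{x_l}}
 \le C\Bigl(\frac{\norm{x_l}}{\norm{x_k}}
 +\gamma\frac{\norm{x_k}}{\norm{x_l}}+\sqrt\gamma\Bigr).
\end{equation}

Suppose that $MK$ consecutive blocks are all quiet. For $1\le i\le M$ choose
$k_i$ satisfying \eqref{eq:good} in block number $iK$. For $i<j$ we have
$K(j-i)/2\le\delta(k_j-k_i)\le2MK$, and $\norm{x_{k_i}}^2$ is comparable to
$V_{k_i}$. The two-sided bounds on $V_{k+1}/V_k$ show that the right side of
\eqref{eq:nonreturn} for $(k_i,k_j)$ is at most
\[
 B_{ij}=C\bigl(e^{-R_*K|i-j|/4}+\gamma e^{CMK}+\sqrt\gamma\bigr),
\]
with $C$ independent of $K$ and $\gamma$. Choose $K$, independently of $d$, so
that the first term has off-diagonal row sums at most $1/4$. Then choose
$\gamma=e^{-C'd}$, with $C'$ so large that the other two terms together have row
sums at most $1/4$. Lemma~\ref{lem:packing} gives $M\le3d$, a contradiction.

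Hence $\delta\sum_kD_k\ge c_1\gamma$ over any $MK$ consecutive blocks, which
contain at most $2MK/\delta$ indices. Lemma~\ref{lem:energy}(b) gives
$r_d\ge R_*-C\sigma+c\gamma/(MK)$. The last term is at least $e^{-Cd}$ after
enlarging $C$.
\end{proof}

\subsection{Modulated spirals}\label{sec:modulated}

The preceding proof shows what a slow trajectory must do: it must keep
$g_k\approx\ell_*x_k$ and $h_k\approx\cG_k$, and avoid its earlier directions.
We achieve this by multiplying one spiral by a slowly moving unit vector. On
$\C^n$ write $\hp ab=\sum_ja_j\overline{b_j}$ and $\ip ab=\Rea\hp ab$. Put
\[
 X=(L/\delta)^{1/4}.
\]
In the slow time $t=k\delta$, one turn of the spiral takes a time of order
$X^{-2}$.

\begin{definition}[Envelope]\label{def:envelope}
Let $A,S\ge1$. An $(A,S)$-envelope is a $C^3$ map $u:\R\to\C^n$ such that
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item $\norm u=1$ and $\hp{u'}u=0$;
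\item $\norm{u^{(l)}}\le(AX)^l$ for $l=1,2,3$;
\item $|\hp{u(t)}{u(t+s)}|\le e^{-s}$ for all $t$ and all $s\in[X^{-2},S]$.
\end{enumerate}
\end{definition}

\begin{proposition}[Realization of an envelope]\label{prop:transfer}
Assume \eqref{eq:regime}. There is $\eps_0>0$, and for each $A$ there is $C_A$,
with the following property. Let $C_A\delta^{1/12}\le\eps\le\eps_0$ and
$\sinh(R_*S)\ge2/\eps$, and let $u:\R\to\C^n$ be an $(A,S)$-envelope. Then
\[
 x_k=z^ku(k\delta)\quad(k\ge-1),\qquad
 z=\exp\bigl\{-(R_*+\eps)\delta+\ii\sqrt{\delta\ell_*}\bigr\},
\]
is a trajectory of some $f\in\cF(\R^{2n})$, with $h_k=(1-\eps)G_*|z|^{2k}$ for
$k\ge0$.
\end{proposition}

\begin{lemma}[Envelopes in bounded dimension]\label{lem:snowflake}
There are absolute constants $A_0,C_0$ such that, for all $X,S\ge1$, an
$(A_0,S)$-envelope exists in $\C^n$ with $n\le C_0S$.
\end{lemma}

\begin{lemma}[Start from rest]\label{lem:rest}
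Assume \eqref{eq:regime} and let $\delta$ be small. For every bounded trajectory
$(x_k)$ in $\R^d$, some function in $\cF(\R^{d+1})$ has a trajectory from rest
whose first $d$ coordinates are $x_k$ for all $k\ge0$.
\end{lemma}

These are proved in Appendices~\ref{app:transfer}, \ref{app:snowflake}
and~\ref{app:rest}, respectively.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:dimension}]
Put
\[
 S=\frac{d-1}{2C_0},\qquad
 \eps=\max\Bigl\{C_{A_0}\delta^{1/12},\frac2{\sinh(R_*S)}\Bigr\}.
\]
If $d$ exceeds a constant $d_0$ and $\delta$ is small, then $S\ge1$ and
$\eps\le\eps_0$. The three statements above give one function in dimension at
most $d$, and one start from rest, with $\norm{x_N}\ge e^{-(R_*+\eps)\delta N}$
for every $N$. Hence $r_d\le R_*+\eps$. For $d\le d_0$, a scalar quadratic gives
$r_d\le-\log(1-\delta)/(2\delta)\le1$, and we enlarge $C$. Letting $d\to\infty$
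gives the upper bound in \eqref{eq:rinf}.
\end{proof}

\section{The number of frequencies}\label{sec:frequencies}

We now restrict the trajectories to spectra. The dimension bound already
settles exact attainment. At a fixed accuracy the dimension stays bounded, but
an arithmetic obstruction makes the number of frequencies grow.

\subsection{Exact attainment and the double-logarithmic threshold}

\begin{definition}[Spectrum]
A spectrum with exponent $r$ and at most $n$ frequencies is a sequence
\[
 x_k=\bigl(\sqrt{\nu_j}\,e^{k(-r\delta+\ii\omega_j)}\bigr)_{j=1}^n,\qquad
 \nu_j\ge0,\quad\sum_j\nu_j=1,\quad\omega_j\in[0,\pi].
\]
It is feasible if it is a trajectory of some $f\in\cF(\R^{2n})$ with
$h_k=He^{-2r\delta k}$ for a real $H$. Let $r^{[n]}$ be the infimum of the
exponents of such feasible spectra.
\end{definition}

By~\cite[Lemma~A.3]{PT}, this is the notion of feasibility
in~\cite[Definition~2.4]{PT}. For small $\delta$, Lemmas~\ref{lem:energy}
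and~\ref{lem:rest} give $r_\infty\le r_{2n+1}\le r^{[n]}$.
Corollary~\ref{cor:dimension} therefore has the following consequence.

\begin{corollary}[Frequencies of exact worst cases]\label{cor:exact}
Assume \eqref{eq:regime}. For small $\delta$ the tuning lies in
$\Omega_1\setminus\cQ$, and every feasible spectrum attaining $\rho$ has at
least $c\log(1/\delta)$ frequencies.
\end{corollary}

\begin{theorem}[Frequency threshold]\label{thm:threshold}
Assume \eqref{eq:regime} and put $\Lambda=\log_2\log(1/\delta)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $R\in(R_*,R_1)$, and let $n(R,\delta)$ be the least $n$ with
$r^{[n]}<R$. There is $C_R$ such that, for all sufficiently small $\delta$,
\[
 \Lambda-\log_2\log\Lambda-C_R\ \le\ n(R,\delta)\ \le\ \Lambda+C_R .
\]
\item Let $\delta\to0$ and $n=n(\delta)\ge1$. If $\limsup n/\Lambda<1$, then
$r^{[n]}\to R_1$. If $n-\Lambda\to\infty$, then $r^{[n]}\to R_*$.
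\end{enumerate}
\end{theorem}

The proof occupies the next two subsections. We first write out the feasibility
conditions. For $z=\varrho e^{\ii\omega}$ with $\varrho=e^{-r\delta}$, the
recurrence assigns to $z^k$ the gradient $\lambda z^k$, where
$\lambda=(1+\beta-z-\beta/z)/\delta$. Let $0\le r\le1$ and
$\ell=2(1-\cos\omega)/\delta$. Since
$1+\beta-\varrho-\beta/\varrho=(1-\varrho)(1-\beta/\varrho)=O(\delta^2)$,
\begin{equation}\label{eq:lambda}
 \Rea\lambda=\ell+O\bigl(\delta(1+\ell)\bigr),\qquad
 \Ima\lambda=-b\sin\omega,\qquad
 b=\frac{\varrho-\beta/\varrho}\delta=1-2r+O(\delta).
\end{equation}
Let $\lambda_j,\ell_j$ correspond to $\omega_j$, and put
$G_j=G(\Rea\lambda_j)-(\Ima\lambda_j)^2/\Delta\le\Delta/4$. The first inequality
in \eqref{eq:interp} becomes $|H|\le\sum_j\nu_jG_j$. The second, for the pair
$(k,k+m)$ and divided by $2\varrho^{2k+m}$, becomes
\begin{equation}\label{eq:lag}
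 \Bigl|H\sinh rs-b\sum_j\nu_j\sin\omega_j\sin m\omega_j\Bigr|
 \le\sum_j\nu_jG_j(\cosh rs-\cos m\omega_j),\qquad s=m\delta .
\end{equation}

\subsection{Near returns and empty balls}

We use the transference bound of Banaszczyk~\cite{Ban} in the following form.
For a lattice of rank $l\ge1$, the covering radius in its span, multiplied by
the length of a shortest nonzero dual vector, is at most $l$.

\begin{lemma}[Empty ball through the origin]\label{lem:lattice}
Let $\xi\in\R^n$, $\tau>0$ and $0<\eps\le1$. Suppose that
\begin{equation}\label{eq:ball}
 2\eps\tau q\le\tau^2q^2+\norm{q\xi-p}^2\qquad(q\in\Z,\ p\in\Z^n).
\end{equation}
Then $\log(1/\tau)\le2^{n+1}\log\bigl((n+1)/\eps\bigr)$.
\end{lemma}

\begin{proof}
The vectors $v=(\tau q,q\xi-p)$ form a lattice in $\R^{n+1}$ of determinant
$\tau$. If $\mathbf e$ is the first coordinate vector, \eqref{eq:ball} says that
$\norm v^2\ge2\eps\ip{\mathbf e}v$. For a sublattice $\mathcal M$, let $y$ be
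the orthogonal projection of $\mathbf e$ onto its span. The zero lattice has
determinant one.

If $y=0$, then $\mathcal M\subset\{0\}\times\Z^n$, so $\det\mathcal M\ge1$.
Suppose that $y\ne0$. Then $\mathcal M\cap\mathbf e^\perp$ has corank one in
$\mathcal M$ and determinant at least one. First coordinates lie in $\tau\Z$, so
its cosets lie on hyperplanes of the span at mutual distance at least
$\tau/\norm y$. Thus $\det\mathcal M\ge\tau/\norm y$.

Every $v\in\mathcal M$ satisfies $\norm{v-\eps y}\ge\eps\norm y$. The covering
radius of $\mathcal M$ is therefore at least $\eps\norm y$. With
$A=(n+1)/\eps$, a shortest nonzero dual vector $w$ satisfies
\[
 \norm w\le A/\norm y\le A\det\mathcal M/\tau .
\]
Since $w$ is primitive, $\mathcal M'=\mathcal M\cap w^\perp$ has rank one less
and determinant $\norm w\det\mathcal M$. The quantity
$Q(\mathcal M)=A\det\mathcal M/\tau$ thus satisfies
$Q(\mathcal M')\le Q(\mathcal M)^2$.

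Start from the full lattice, where $Q=A\ge1$, and repeat until $y=0$. This takes
at most $n+1$ steps. At the end $A/\tau\le Q\le A^{2^{n+1}}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}(a)]
Take a feasible spectrum with $n$ frequencies and exponent $r<R$. By
Lemma~\ref{lem:energy}, $r\ge R_*/2$. Strong convexity and smoothness give
$\sum_j\nu_j\Rea\lambda_j\ge\mu$ and $\sum_j\nu_j|\lambda_j|^2\le L^2$. By
\eqref{eq:lambda} and $\sin^2\omega_j=\delta\ell_j-\delta^2\ell_j^2/4$,
\[
 \sum_j\nu_j\ell_j^2\le C,\qquad
 \bar\ell:=\sum_j\nu_j\ell_j\ge\frac\mu2,\qquad
 \sum_j\nu_j\sin^2\omega_j=\delta\bar\ell+O(\delta^2).
\]
Use \eqref{eq:lag} with $m=1$, together with $G_j\le\Delta/4$ and
$|H|\le\Delta/4$. For small $\delta$ it gives
\[
 Hr\ge(1-2r-\Delta/8)\bar\ell-C\delta\ge c_R:=\mu(R_1-R)/2>0 .
\]
For a general lag with $s=m\delta\le1$, let $\phi_j$ be the distance from
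$m\omega_j$ to $2\pi\Z$. The other sign in \eqref{eq:lag}, with
$2\phi_j\sin\omega_j\le\phi_j^2+\sin^2\omega_j$, gives
\[
 c_Rs\le H\sinh rs\le C\Bigl(s^2+\sum_j\phi_j^2+\delta\Bigr).
\]
Restrict to $m=qm_0$, where $m_0=\lceil\delta^{-1/2}\rceil$. Then
$s\ge\sqrt\delta$, so the term $C\delta$ is absorbed by the left side for small
$\delta$. This proves \eqref{eq:ball} for $0<\tau q\le1$, with
$\tau=m_0\delta\le2\sqrt\delta$, $\xi_j=m_0\omega_j/(2\pi)$ and some
$\eps\le1/2$ depending only on $(\mu,L,R)$. For all other $q$, \eqref{eq:ball}
is trivial. Lemma~\ref{lem:lattice} yields
\[
 \tfrac13\log(1/\delta)\le2^{n+1}\log\bigl((n+1)/\eps\bigr).
\]
Either $n>\Lambda$, or taking logarithms gives
$n\ge\Lambda-\log_2\log\Lambda-C_R$.
\end{proof}

\subsection{A tower of frequencies}

The squaring in Lemma~\ref{lem:lattice} can be realized: each new frequency
offset is roughly the square of the preceding one.

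\begin{lemma}[Envelopes with few frequencies]\label{lem:tower}
For each $S\ge1$ there is $C_S$ such that, for all $X\ge C_S$, some probability
measure $\nu$ on $[0,C_SX]$ with at most $\log_2\log X+C_S$ atoms satisfies
\[
 |\hat\nu(s)|\le e^{-s}\quad(X^{-2}\le s\le S),\qquad\text{where }
 \hat\nu(s)=\int e^{\ii\xi s}\,d\nu(\xi).
\]
\end{lemma}

\begin{proof}
Let $\Pi_\xi$ be uniform on $\{0,\xi\}$. If $\nu\ge w\Pi_\xi$ and
$0\le\xi s\le1$, then $|\hat\nu(s)|\le1-w+w\cos(\xi s/2)\le1-w\xi^2s^2/9$.
Consequently
\begin{equation}\label{eq:pair}
 |\hat\nu(s)|\le1-s\le e^{-s}\qquad\text{for}\quad
 \frac9{w\xi^2}\le s\le\frac1\xi .
\end{equation}
Put
\[
 a=\frac{e^{-S}}3,\qquad w_j=2^{-j-1}a,\qquad
 \xi_j=\frac{36}a\,2^{j+2^j}\quad(j\ge0),\qquad\xi_*=\frac{3X}{\sqrt a}.
\]
Then $9/(w_j\xi_j^2)=1/\xi_{j+1}$ and $9/(a\xi_*^2)=X^{-2}$. For large $X$, let
$J\ge0$ be the last index with $\xi_J<\xi_*$. It satisfies $2^{2^J}<X$. Let $U$
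be uniform on $\{\pi l/S:0\le l<M\}$, where $M=\lceil S\xi_0/a\rceil$. Define
\[
 \nu=a\Pi_{\xi_*}+\sum_{j=0}^Jw_j\Pi_{\xi_j}+w'U,
\]
where $w'\ge1-2a$ makes the total mass one.

The intervals in \eqref{eq:pair} cover $[X^{-2},1/\xi_0]$. For
$1/\xi_0\le s\le S$,
\[
 |\hat U(s)|\le\frac1{M\sin(\pi s/2S)}\le\frac S{Ms}\le a,
\]
so $|\hat\nu(s)|\le3a\le e^{-s}$. There are at most $J+M+2$ atoms, and $M$
depends only on $S$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:threshold}]
Fix $0<\eps<\min\{\eps_0,R-R_*\}$ and $S\ge1$ with $\sinh(R_*S)\ge2/\eps$. Let
$\zeta_j$ and $\nu_j$ be the atoms and masses from Lemma~\ref{lem:tower}, and
let $\bar\zeta$ be their mean. Then
$u(t)=(\sqrt{\nu_j}\,e^{\ii(\zeta_j-\bar\zeta)t})_j$ is a $(C_S,S)$-envelope.
For small $\delta$, Proposition~\ref{prop:transfer} gives a feasible spectrum
with exponent $R_*+\eps<R$ and frequencies
$\sqrt{\delta\ell_*}+\delta(\zeta_j-\bar\zeta)\in(0,\pi)$. Their number is at
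most $\Lambda+C_R$. This completes (a).

Part (b) follows from (a) and $r^{[n]}\ge r_\infty$, once we know that
$\limsup r^{[1]}\le R_1$. For this we use a decaying root-of-unity spiral, as
in~\cite{Hernanz}. Fix $r\in(R_1,1/2)$ and take $H=0$ and $\omega_1=2\pi/K$,
with the integer $K$ chosen so that $\ell_1\to(\mu+L)/2$. Then
$G_1\to\Delta/4$. For every integer $m$,
\[
 \sin\omega_1\,|\sin m\omega_1|
 \le\sin\omega_1\cot(\omega_1/2)\,(1-\cos m\omega_1)\le2(1-\cos m\omega_1).
\]
Since $2b\to2(1-2r)\in(0,\Delta/4)$, all inequalities \eqref{eq:lag} hold for
small $\delta$.
\end{proof}

\section{Conclusion}

The two-frequency, five-dimensional description of Polyak's tuning has no
analogue with fixed counts on the lag-one region, even at a single condition
number. In the regime \eqref{eq:regime}, and down to accuracies of order
$\delta^{1/12}$, the dimension needed grows linearly with the number of correct
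digits of the exponent. A bounded number of spirals, however large, has the
same limiting exponent as one spiral.

For exact attainment we have proved only a lower bound. The number of
frequencies is finite at each tuning~\cite{PT2}, but we do not know whether it
is bounded by a power of $\log(1/\delta)$. We have not evaluated the constants
or optimized the power $1/12$. It remains to find the exact exponential rate in
$d$ in \eqref{eq:rd}, and the least dimension whose limiting exponent is below
$R_1$.

\appendix
\section{Energy and initialization}

\subsection{The energy estimate}\label{app:energy}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The iteration reads $v_{k+1}=\beta v_k-\sigma g_k$ and
$x_{k+1}=x_k+\sigma v_{k+1}$. Put $w_k=(g_{k+1}-g_k)/\sigma$, so that
$\norm{w_k}\le L\norm{v_{k+1}}$. We omit the index $k$ where possible. The
vectors $x,v,g,w$ and $(v_{k+1}-v)/\sigma$ all have norm $O(\sqrt\cN)$. Direct
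substitution gives
\begin{align}
 \ip{x_{k+1}}{v_{k+1}}-\ip xv
 &=\sigma\bigl(\norm v^2-\ip gx\bigr)+O(\delta\cN),\label{eq:virial1}\\
 \ip{g_{k+1}}{v_{k+1}}-\ip gv
 &=\sigma\bigl(\ip wv-\norm g^2\bigr)+O(\delta\cN).\label{eq:virial2}
\end{align}
Let $E_k=f(x_k)+\frac12\ip{v_k}{v_{k+1}}$. Since
$\sigma(g_k+g_{k+1})=v_k-v_{k+2}-\delta(v_k+v_{k+1})$,
\[
 T_{k+1,k}=2(E_{k+1}-E_k)+\delta\ip{v_k+v_{k+1}}{v_{k+1}}.
\]
By \eqref{eq:interp}, $|T_{k+1,k}|\le\delta\,\cG(v_{k+1},w)$. Therefore
\begin{equation}\label{eq:Estep}
 \Bigl|\frac{E_{k+1}-E_k}\delta+\norm v^2\Bigr|
 \le\tfrac12\cG(v,w)+O(\sigma\cN).
\end{equation}
Moreover $2E_k=h_k+\ip gx+\norm v^2+O(\sigma\cN)$. It follows that
\begin{equation}\label{eq:Edecay}
 \frac{E_{k+1}-E_k}\delta+2R_*E_k\le-Q-R_*(\cG_k-h_k)+O(\sigma\cN),
\end{equation}
where
\[
 Q=(1-R_*)\norm v^2-R_*\ip gx-\tfrac12\cG(v,w)-R_*\cG(x,g).
\]
Compare $Q$ with
\[
 Q_0=\frac{\norm{w-\ell_*v}^2+\ell_0\norm{g-\ell_*x}^2}{2\Delta}.
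\]
Both are linear combinations of
\[
 \norm x^2,\quad\ip gx,\quad\norm v^2,\quad\norm g^2,\quad\ip wv,\quad\norm w^2.
\]
Replace these six quantities by $1,\ell,\ell,\ell^2,\ell^2,\ell^3$. Then $Q$ and
$Q_0$ become the two sides of \eqref{eq:cubic}. Hence there are constants
$a_1,a_2$, depending only on $(\mu,L)$, with
\[
 Q-Q_0=a_1\bigl(\norm v^2-\ip gx\bigr)+a_2\bigl(\ip wv-\norm g^2\bigr).
\]
Define
\[
 V_k=E_k+\sigma\bigl(a_1\ip{x_k}{v_k}+a_2\ip{g_k}{v_k}\bigr)
    =f(x_k)+\tfrac12\norm{v_k}^2+O(\sigma\cN_k).
\]
For small $\delta$ this is comparable to $\cN_k$. Equations
\eqref{eq:virial1}--\eqref{eq:Estep} give the rest of (a), and hence $V_k>0$ for
all $k$. Combining \eqref{eq:Edecay} with \eqref{eq:virial1} and
\eqref{eq:virial2} gives
\[
 \frac{V_{k+1}-V_k}\delta+2R_*V_k\le-Q_0-R_*(\cG_k-h_k)+C\sigma V_k .
\]
This implies (b), since $1+y\le e^y$.

For (c), let $k_0$ be the first index of a block. By (a), $V_k$ is comparable to
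$V_{k_0}$ throughout the block. Summing \eqref{eq:virial1} shows that the block
average of $\norm{v_k}^2-\ip{g_k}{x_k}$ is $O(\sigma V_{k_0})$. Now average
\[
 cV_{k_0}\le\cN_k\le(1+L)\norm{x_k}^2+\norm{v_k}^2-\ip{g_k}{x_k}
\]
over the block and take $\delta$ small.
\end{proof}

\subsection{The additional coordinate}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:rest}]
We apply the construction of~\cite[Lemma~A.8]{PT} to an arbitrary bounded
trajectory. For $\ell\in(\mu,L)$, let $(y_k)$ be the trajectory of $\ell y^2/2$
with $y_{-1}=y_0=1$. It tends to zero. For $k\ge1$, $y_k$ is a nonconstant
polynomial in $\ell$. Outside a countable set of values of $\ell$ we therefore
have $\inf_{k\ge1}|y_k-1|>0$. Fix such an $\ell$.

Replace $g_0$ by $(x_0-x_1)/\delta$ and keep every $h_k$. For $Y>0$, append the
coordinate $Yy_k$ to $x_k$ and $\ell Yy_k$ to $g_k$. The new data satisfy
\eqref{eq:hb} from rest. The left sides in \eqref{eq:interp} do not depend on
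$Y$. The right sides gain $G(\ell)Y^2y_i^2$ and $G(\ell)Y^2(y_i-y_j)^2$,
respectively. At $Y=0$ only inequalities involving the index $0$ can fail, and
they fail by a bounded amount. All of them hold for large $Y$, and
Theorem~\ref{thm:interp} applies.
\end{proof}

\section{Envelopes}

\subsection{Interpolation of a modulated spiral}\label{app:transfer}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
In this proof the constants may depend on $A$, but not on $n$, $S$ or $\eps$. By
enlarging $C_A$ we may assume that $\delta$ is as small as needed. Put
\[
 \theta=\delta^{1/4},\quad r=R_*+\eps,\quad\varrho=e^{-r\delta},\quad
 \omega=\sqrt{\ell_*}\,\theta^2,\quad H=(1-\eps)G_*,\quad h_k=H\varrho^{2k}.
\]
By \eqref{eq:cubic} at $\ell=\ell_*$,
\[
 J:=(1-2r)\ell_*-Hr=\tfrac12G_*\ell_*-2\eps\ell_*-\eps G_*(1-r).
\]
Choose $\eps_0\le1/2-R_*$, depending only on $(\mu,L)$, so small that
\begin{equation}\label{eq:J}
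 0\le J\le\tfrac12(G_*-4\eps)\ell_* .
\end{equation}

\emph{Step 1: the gradients.}
The recurrence prescribes $g_k=\lambda x_k+P_k$. Here
$\lambda=\ell_*+O(\theta^2)$ is as in \eqref{eq:lambda}, and
$P_k=z^kp(k\delta)$ with
\begin{align*}
 p(t)&=\delta^{-1}\bigl\{z\,(u(t)-u(t+\delta))
        +\beta z^{-1}(u(t)-u(t-\delta))\bigr\}\\
 &=-(z-\beta z^{-1})u'(t)-\delta\int_0^1(1-\xi)
   \bigl\{zu''(t+\xi\delta)+\beta z^{-1}u''(t-\xi\delta)\bigr\}\,d\xi .
\end{align*}
Both $z$ and $\beta/z$ are $1+O(\theta^2)$, and their difference is
$2\ii\omega+O(\theta^4)$. By (E2), $\norm{u^{(l)}}\le C\theta^{-l}$. Hence
\begin{equation}\label{eq:p}
 p=-2\ii\omega u'-\delta u''+O(\theta^3),\qquad p'=-2\ii\omega u''+O(\theta).
\end{equation}
Differentiating (E1) gives $\hp{u''}u=-\norm{u'}^2$. Consequently
\begin{equation}\label{eq:psize}
 \norm p\le C\theta,\qquad\norm{p'}\le C,\qquad
 |\hp pu|\le C\theta^2,\qquad|\Ima\hp pu|\le C\theta^3 .
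\end{equation}
By \eqref{eq:Gexp}, $\cG_k\ge(G_*-C\theta)\varrho^{2k}\ge|h_k|$ once $C_A$ is
large. This is the first inequality in \eqref{eq:interp}.

For the second, fix $0\le i<j=i+m$ and write
\begin{gather*}
 t=i\delta,\qquad s=m\delta,\qquad y=x_i-x_j,\qquad Y=\varrho^{-i}\norm y,\\
 \Gamma=e^{-\ii m\omega}\hp{u(t)}{u(t+s)},\qquad Z=\cosh rs-\Rea\Gamma .
\end{gather*}
Then $\norm y^2=2\varrho^{i+j}Z$ and $T_{ij}=2\varrho^{i+j}M+\widetilde T$,
where
\[
 M=H\sinh rs+b\sin\omega\,\Ima\Gamma,\qquad
 \widetilde T=\ip{P_i}{x_j}-\ip{P_j}{x_i}.
\]
We shall prove that
\begin{gather}
 |M|\le(G_*-c\eps+C\theta)Z,\qquad
 Y\ge c\min\{s/\theta^2,\sqrt s,1\},\label{eq:main}\\
 \norm{P_i-P_j}\le C\theta^{1/3}\norm y,\qquad
 |\widetilde T|\le C\theta^{1/3}\norm y^2 .\label{eq:errors}
\end{gather}
Together with \eqref{eq:Gexp}, these give
\[
 |T_{ij}|\le(G_*-c\eps+C\theta^{1/3})\norm y^2,\qquad
 \cG(y,g_i-g_j)\ge(G_*-C\theta^{1/3})\norm y^2 .
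\]
Since $\eps\ge C_A\theta^{1/3}$, Theorem~\ref{thm:interp} then finishes the
proof.

\emph{Step 2: proof of \eqref{eq:main} for $s\le X^{-2}$.}
Here $\phi=m\omega\in[\omega,1]$ and $\ell_*s=\omega\phi$. By (E1), (E2) and
Taylor's formula,
\[
 \Gamma=e^{-\ii\phi}+O(s^2/\theta^2)=e^{-\ii\phi}+O(\theta^2\phi^2).
\]
Using $b\sin\omega=(1-2r)\omega+O(\theta^6)$ and
$\Ima\Gamma=-\phi+O(\phi^2)$, we get
\[
 Z=(1-\cos\phi)(1+O(\theta^2)),\qquad M=-Js+O(\theta^2\phi^2).
\]
By \eqref{eq:J}, $0\le Js\le(G_*-4\eps)\phi^2/(2m)$. If $m=1$, then
$\phi^2/2=(1-\cos\phi)(1+O(\theta^4))$. If $m\ge2$, then
$\phi^2/(2m)\le1-\cos\phi$. This proves the bound on $M$. Also
$Y^2=2e^{-rs}Z\ge c\phi^2\ge cs^2/\theta^4$.

\emph{Step 3: proof of \eqref{eq:main} for $s>X^{-2}$.}
If $s\le S$, then (E3) gives $\Rea\Gamma\le e^{-rs}$, so $Z\ge\sinh rs$. If
$s>S$, then $\sinh rs\ge2/\eps$ and $Z\ge\sinh rs-1$. In both cases
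\[
 Z\ge(1-\eps/2)\sinh rs .
\]
It follows that $H\sinh rs\le(1-\eps/2)G_*Z$, that $Z\ge c\theta^2$, and that
$Y^2\ge e^{-rs}\sinh rs\ge c\min\{s,1\}$. Finally, $|\Gamma|\le1$ gives
$(\Ima\Gamma)^2\le2(1-\Rea\Gamma)\le2Z$. Hence
$|b\sin\omega\,\Ima\Gamma|\le C\theta^2\sqrt Z\le C\theta Z$.

\emph{Step 4: proof of \eqref{eq:errors} for $s\ge\theta^{4/3}$.}
By \eqref{eq:main}, $Y\ge c\theta^{2/3}$. The first estimate follows from
$\norm{P_i-P_j}\le C\theta\varrho^i$. For the second, write
\[
 \widetilde T=\ip{P_i}{x_i}-\ip{P_j}{x_j}-\ip{P_i+P_j}y .
\]
By \eqref{eq:psize},
$\varrho^{-2i}|\widetilde T|\le C(\theta^2+\theta Y)\le C\theta^{1/3}Y^2$.

\emph{Step 5: proof of \eqref{eq:errors} for $\theta^4\le s<\theta^{4/3}$.}
Now \eqref{eq:main} gives
\begin{equation}\label{eq:Yinv}
 Y^{-2}\le C(\theta^4/s^2+1/s).
\end{equation}
From $z^{-i}y=(1-z^m)u(t)+z^m(u(t)-u(t+s))$ we get $|1-z^m|\le Y+Cs/\theta$. The
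same decomposition of $P_i-P_j$, with \eqref{eq:psize} and \eqref{eq:Yinv},
yields
\[
 \varrho^{-i}\norm{P_i-P_j}\le C\theta|1-z^m|+Cs
 \le C(\theta Y+s)\le C\theta^{2/3}Y .
\]
Next, $\widetilde T=\varrho^{i+j}\Rea(e^{-\ii m\omega}F(s))$, where
\[
 F(a)=\hp{p(t)}{u(t+a)}-\hp{u(t)}{p(t+a)} .
\]
The number $F(0)=2\ii\Ima\hp{p(t)}{u(t)}$ is purely imaginary and
$O(\theta^3)$. Thus
$|\Rea(e^{-\ii m\omega}F(0))|\le C\theta^3m\omega\le C\theta s$. By \eqref{eq:p},
\[
 F'(a)=-2\ii\omega\bigl\{\hp{u'(t)}{u'(t+a)}+\hp{u(t)}{u''(t+a)}\bigr\}
 +O(\theta).
\]
The expression in braces vanishes at $a=0$, and its derivative in $a$ is
$O(\theta^{-3})$. Hence $|F'(a)|\le C(a/\theta+\theta)$ for $a\ge0$. Integrating
and using \eqref{eq:Yinv}, we obtain
\[
 \frac{|\widetilde T|}{\norm y^2}\le C\,\frac{s^2/\theta+\theta s}{Y^2}
 \le C\Bigl(\theta^3+\frac{\theta^5}s+\frac s\theta+\theta\Bigr)
 \le C\theta^{1/3}.
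\]
Since $s=m\delta\ge\theta^4$, Steps 4 and 5 cover every lag.
\end{proof}

\subsection{Construction in bounded dimension}\label{app:snowflake}

\begin{proof}[Proof of Lemma~\ref{lem:snowflake}]
Choose $J\ge0$ with $4^J\le X<4^{J+1}$. In $\C^6$, with basis
$\mathbf e_0,\dots,\mathbf e_5$, put
\[
 \Phi(t)=e^{\ii Xt}\mathbf e_5
 +\sum_{j=0}^J2^{-j}e^{\ii4^jt}\,\mathbf e_{j\bmod5}.
\]
Then $\norm{\Phi^{(l)}}\le3X^l$ for $0\le l\le3$. We claim that
\begin{equation}\label{eq:snow}
 \norm{\Phi(t+s)-\Phi(t)}\ge\sqrt s/4\qquad(X^{-2}\le s\le1).
\end{equation}
Note that $|e^{\ii a}-1|\ge0.9a$ for $0\le a\le1$. If $s\le1/X$, the last
coordinate changes by at least $0.9Xs\ge0.9\sqrt s$. Otherwise choose
$0\le j\le J$ with $4^{-j-1}\le s\le4^{-j}$. Term $j$ changes by at least
$0.9\cdot2^js$. In the same coordinate, the slower terms change by at most
$2^js/31$ in total, and the faster ones by at most
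$2^{1-j}/31\le8\cdot2^js/31$. The net change is at least $2^js/2\ge\sqrt s/4$.
This proves \eqref{eq:snow}.

Regard $w=\frac16\bigl(\Phi,\sqrt{36-\norm\Phi^2}\bigr)$ as a curve on the unit
sphere of $\R^{13}$. Its first three derivatives satisfy
$\norm{w^{(l)}}\le CX^l$ with an absolute constant. Any two of its points have
inner product at least $(27-9)/36>0$. With $K=1152$, \eqref{eq:snow} gives
\[
 0\le\ip{w(Kt)}{w(K(t+s))}\le1-s\le e^{-s}\qquad(X^{-2}\le s\le1/K).
\]

For longer lags we cycle through orthogonal coordinates. Fix a smooth real
function $\chi$ supported in $(-1,1)$ with $\sum_{l\in\Z}\chi(t-l)^2=1$. Put
$M=\lceil2KS\rceil+2$ and
\[
 \psi(t)=\sum_{l\in\Z}\chi(2Kt-l)\,\mathbf e_{l\bmod M}\in\R^M .
\]
At each time at most two consecutive indices contribute. Thus $\norm\psi=1$, and
the first three derivatives of $\psi$ are bounded by absolute constants. If
$1/K\le s\le S$, indices $l$ and $l'$ contributing at $t$ and $t+s$ satisfy
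$0<l'-l<M$. Hence $\psi(t)\perp\psi(t+s)$.

The real unit curve $u(t)=\psi(t)\otimes w(Kt)\in\R^{13M}\subset\C^{13M}$
satisfies (E1). The product rule gives (E2) with an absolute $A_0$. Inner
products of tensors multiply, which gives (E3). Finally $13M\le C_0S$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$.
\emph{Bull. Soc. Math. France} 111 (1983), 429--448.
\bibitem{AM} D.~Azagra and C.~Mudarra. An extension theorem for convex functions
of class $C^{1,1}$ on Hilbert spaces. \emph{J. Math. Anal. Appl.} 446 (2017),
1167--1182.
\bibitem{Ban} W.~Banaszczyk. New bounds in some transference theorems in the
geometry of numbers. \emph{Math. Ann.} 296 (1993), 625--635.
\bibitem{FHDA} K.~Fotopoulos, M.~Helcig, K.~Deck and J.~Alsbach.
Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.
\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable
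non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
arXiv:2307.11291.
\bibitem{Hernanz} M.~Hernanz. The optimal rate constant of heavy-ball momentum
on smooth strongly convex functions. arXiv:2611.12310, 2026.
\bibitem{LZ} J.~C.~Lagarias and G.~M.~Ziegler. Bounds for lattice polytopes
containing a fixed number of interior points in a sublattice.
\emph{Canad. J. Math.} 43 (1991), 1022--1035.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of
optimization algorithms via integral quadratic constraints.
\emph{SIAM J. Optim.} 26 (2016), 57--95.
\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v c. Two answers on heavy-ball
dynamics. arXiv:2610.09912, 2026.
\bibitem{PT2} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v c. Exact
(non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
\bibitem{PS} S.~Pokutta and B.~Stellato. The exact worst-case asymptotic rate of
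Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
\bibitem{Polyak} B.~T.~Polyak. Some methods of speeding up the convergence of
iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5) (1964), 1--17.
\bibitem{Rankin} R.~A.~Rankin. The closest packing of spherical caps in $n$
dimensions. \emph{Proc. Glasgow Math. Assoc.} 2 (1955), 139--144.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly
convex interpolation and exact worst-case performance of first-order methods.
\emph{Math. Program.} 161 (2017), 307--345.
\end{thebibliography}
\end{document}
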